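# A Proximal Branch-and-Bound Algorithm for Concave Minimization and Its Sharp Rate of Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider minimizing $f(x)+d\cdot y$ over a polytope. The function $f$ is concave in $p$ variables, with supergradients bounded by a known $L$ on a convex set of radius $R$ that contains every feasible $x$. Kuno and Shiguro proved convergence of a simplicial algorithm for continuously differentiable $f$, without a rate. We change the branching and the points at which $f$ is linearized, at the price of one convex program per linear program. Without differentiability, the gap after $K$ linear programs is then at most $(1+O(k^{-1}\log 2k))LR\,K^{-2/k}$, uniformly in $K$. Here $k=p$, or $k=p-1\ge1$ if $y$ is absent. When $f$ and the polytope are given by oracles, no algorithm can improve the leading constant 1. The query complexity is therefore $(LR/\epsilon)^{k/2}$ up to a factor polynomial in $k$, for all $0<\epsilon<LR$.

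For problems in which $y$ is present, we also determine the deterministic complexity for arbitrary convex enclosing sets, within a factor of two as $\epsilon\to0$. If $f$ is known completely, we show that the worst-case number of linear programs in the Euclidean setting is a sphere packing number, up to a factor polynomial in $p$.

**Key words:** Global optimization, concave minimization, branch-and-bound algorithm, oracle complexity, sphere packing.

## 1 Introduction

Minimizing a concave function over a polytope has been a model problem of global optimization since Tuy [24]. The simplicial branch-and-bound algorithm for it is due to Horst [11]. Its convergence under rules other than bisection was established in [13, 15], and finite variants are given in [16]. Kuno and Shiguro [14] proposed a version in which every relaxation is a linear program over the *unchanged* feasible set. Each relaxation yields a feasible vertex, so the algorithm is useful even when interrupted. Their main theorem states that, for a continuously differentiable objective, every accumulation point of the incumbents is optimal. It does not say how good the incumbent is at the time of interruption.

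Quantitative results come mostly from approximation theory. Dudley [8] and Bronshtein and Ivanov [5] approximated convex bodies in $\mathbb R^n$ within $\epsilon$ by polytopes of size $O(\epsilon^{-(n-1)/2})$. Barvinok [3] and Naszódi, Nazarov and Ryabogin [18] proved affine invariant versions, the latter with $e^{O(n)}\epsilon^{-(n-1)/2}$ vertices. Bounds sensitive to shape in fixed dimension appear in [2]. In optimization, the order $\epsilon^{-p/2}$ occurs in Vavasis's algorithm for quadratic problems [25]. Polyhedral approximation is applied to d.c. programs in [21], and Pirani [20] identifies the number of cuts needed for a quadratic function with a covering number. Thus the exponent of $\epsilon$ is classical. As far as we know, however, the upper and lower bounds available for nonsmooth problems differ by a factor at least exponential in the dimension.

In this paper, we reduce that factor to a polynomial. We keep the linear programs of [14] over the unchanged feasible set, but we branch on the *difference between a point and its supergradient*. This gives the conclusion of their theorem without differentiability, together with an explicit bound on the gap (Theorem 4.2). In the oracle model, this bound is optimal within a factor tending to 1 as the dimension grows, for all budgets $K$ at once (Theorem 5.3). The change of variables is Minty's [17], and it is the functional counterpart of the projection used in [5, 8]. What is new is that it loses nothing in the leading constant, as we show by perturbing the objective and the feasible set simultaneously. Theorems 5.4 and 5.5 extend the analysis to other enclosing sets and to known objectives.

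Section 2 recalls the simplicial algorithm and shows that no subdivision rule lets it reach our bound. Section 3 develops the relaxations, and Section 4 gives the algorithm and its convergence proof. Section 5 proves optimality, and Section 6 lists the remaining issues.

## 2 Simplicial algorithm and its limitation

Let $D\subset\mathbb R^p\times\mathbb R^q$ be a nonempty polytope. Our problem is

$$
\left|\begin{array}{ll}\text{minimize}&F(x,y)=f(x)+d\cdot y\\ \text{subject to}&(x,y)\in D.\end{array}\right.\tag{1}
$$

The case $q=0$ is problem (1) of [14], and their test problems have $q\ge1$. We denote the optimal value by $z^*$, and call a feasible point *$\epsilon$-optimal* if its value is at most $z^*+\epsilon$.

We are given a convex body $X\subset\mathbb R^p$, for example a simplex, that contains $x$ for all $(x,y)\in D$. The function $f$ is concave on an open convex set including $X$. For each $x\in X$ fix a supergradient $c(x)$, so that $f(x')\le f(x)+c(x)\cdot(x'-x)$. We assume that positive numbers $L$ and $R$ are known with

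$$\|x\|\le R,\qquad \|c(x)\|\le L\qquad(x\in X),\tag{2}$$

in the Euclidean norm. Such numbers always exist. After scaling $x$ by $R$ and $F$ by $LR$, **we take $L=R=1$ wherever they are not displayed**. Put

$$k=p\ \text{ if } q\ge1,\qquad k=p-1\ \text{ if } q=0.$$

We assume $k\ge1$, since otherwise two linear programs solve (1). We write $B(s,r)$ for a closed ball, $B=B(0,1)\subset\mathbb R^p$, and $\kappa_p=\operatorname{vol}B$.

The algorithm of [14], run in the space of $x$, subdivides a simplex containing all feasible $x$. To a subsimplex $\Delta$ with centroid $u$ it assigns the lower bound

$$w_R(\Delta)=\min_{(x,y)\in D}\{\nabla f(u)\cdot x+d\cdot y\}+\min_{v\in\Delta}\{f(v)-\nabla f(u)\cdot v\}.$$

It stops when $w_R(\Delta)\ge\tilde z-\epsilon$ for all current simplices, where $\tilde z$ is the incumbent value.

**Proposition 2.1.** *For $0<\epsilon\le1/25$, there is an instance with $q=1$ and $L=R=1$ on which this algorithm solves at least $(p+1)^{-1}(p/(23\epsilon))^{p/2}$ linear programs, whatever the initial simplex and the subdivision rule.*

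*Proof.* Let $T\subset B$ be a finite set within distance $\sqrt\epsilon$ of every point of $B$. Take $X=B$, $f(x)=-\|x\|^2/2$, $d=1$ and $D=\operatorname{conv}\{(t,\|t\|^2/2)\mid t\in T\}$. Then $z^*=0$ and $\operatorname{conv}T\supset\frac12B$.

Let $\rho$ be the largest distance from $u$ to a vertex of $\Delta$. Completing squares gives $2w_R(\Delta)=\operatorname{dist}(u,T)^2-\rho^2$. At termination, therefore, $\rho^2\le\operatorname{dist}(u,T)^2+2\epsilon$. If $\|u\|>1$, then
$$\rho\le\|u\|-1+(1+\sqrt2)\sqrt\epsilon<\|u\|-\tfrac12,$$
so $\Delta$ misses $\frac12B$. Hence $\frac12B$ is covered by simplices with $u\in B$ and $\rho^2\le3\epsilon$. Splitting such a simplex at $u$ and applying Hadamard's inequality bounds its volume by $(p+1)(3\epsilon)^{p/2}/p!$. The claim follows from $\operatorname{vol}(\frac12B)\ge p^{-p/2}$, $p!\ge(p/e)^p$ and $3e^2<23$. □

We will replace the factor $(p/23)^{p/2}$ by a polynomial in $p$.

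## 3 Linear relaxations and coverings

We repeatedly use two facts about vectors $a$ and $b$:

$$a\cdot b\le\tfrac14\|a+b\|^2;\qquad \|a\|,\|b\|\le\|a+b\|\ \text{ if }a\cdot b\ge0.\tag{3}$$

### 3.1 Relaxation at a proximal point

Give each $x\in X$ the *label* $s(x)=(x-c(x))/2\in B$. For $s\in\mathbb R^p$, define

$$u_s=\arg\max_{x\in X}\{f(x)-\tfrac12\|x-2s\|^2\},\qquad c_s=u_s-2s,\qquad \ell_s(x)=f(u_s)+c_s\cdot(x-u_s).\tag{4}$$

Computing $u_s$ is a convex program. Our linear program is

$$
\mathrm R(s)\left|\begin{array}{ll}\text{minimize}&\ell_s(x)+d\cdot y\\ \text{subject to}&(x,y)\in D.\end{array}\right.
$$

**Lemma 3.1.** *For all $x\in X$ and $s\in\mathbb R^p$,*
$$0\le\ell_s(x)-f(x)\le\|s-s(x)\|^2,\qquad \|x-u_s\|\le2\|s-s(x)\|.$$

*Proof.* Suppose $u$ maximizes $f-\chi$ on $X$, where $\chi$ is differentiable. For $0<t\le1$,
$$t(f(x)-f(u))\le f(u+t(x-u))-f(u)\le\chi(u+t(x-u))-\chi(u).$$
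Dividing by $t$ and letting $t\to0$ gives

$$f(x)\le f(u)+\nabla\chi(u)\cdot(x-u).\tag{5}$$

In particular $f\le\ell_s$ on $X$. Since $f(u_s)\le f(x)+c(x)\cdot(u_s-x)$, we have

$$0\le\ell_s(x)-f(x)\le(c_s-c(x))\cdot(x-u_s).\tag{6}$$

The two vectors on the right sum to $2(s(x)-s)$. Now apply (3). □

### 3.2 Relaxation at a level set

When $q=0$, we can save one dimension by linearizing on a level set of $f$, as in the optimality conditions of [23]. If $c(x)\ne0$, then $\|x-c(x)\|\le2$ allows us to choose $t\ge1$ with $\|x-tc(x)\|=2$. Put $\hat s(x)=(x-tc(x))/2$. If $c(x)=0$, let $\hat s(x)$ be any unit vector.

Given $s$ and a level $\gamma$ for which $C=\{x\in X\mid f(x)\ge\gamma\}$ is nonempty, let $u$ be the point of $C$ nearest to $2s$. Put $c=u-2s$ and consider

$$
\mathrm R(s,\gamma)\left|\begin{array}{ll}\text{minimize}&c\cdot(x-u)\\ \text{subject to}&x\in D.\end{array}\right.
$$

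**Lemma 3.2.** *Let $\bar x$ solve $\mathrm R(s,\gamma)$ with value $\omega$. If $f(\bar x)\ge\gamma$, then $\omega\ge0$ and*
$$f(x)\ge\gamma-\max\{0,\|s-\hat s(x)\|^2-\omega\}\qquad(x\in D).$$

*Proof.* Since $\bar x\in C$, the projection inequality gives $\omega\ge0$. Let $x\in D$ satisfy $f(x)<\gamma$. Then
$$0<\gamma-f(x)\le f(u)-f(x)\le-c(x)\cdot(x-u),$$
so $c(x)\ne0$. Using $t\ge1$, $\omega\le c\cdot(x-u)$ and (3), we obtain
$$\gamma-f(x)+\omega\le(c-tc(x))\cdot(x-u)\le\|\hat s(x)-s\|^2.\qquad\square$$

For branching, we use the labels $s(x)\in Z=B$ if $q\ge1$, and the labels $\hat s(x)\in Z=\partial B$ if $q=0$.

### 3.3 Covering of the labels

The next lemma is a standard application of Rogers's random covering method [22]. We include a proof to fix the constants. Let $\tau_k=2e(k+1)^2\ln(2k+2)$.

**Lemma 3.3.** *Let $0<r\le1$, and let $(Z,k)$ be $(B,p)$ or $(\partial B,p-1)$.*

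*(i) There is a random point $s\in B$ with $\Pr[z\in B(s,r)]\ge r^k/(2k+2)$ for every $z\in Z$.*

*(ii) The set $Z$ can be covered by at most $\tau_kr^{-k}$ balls of radius $r$ centered in $B$.*

*Proof.* The set $Z$ is either the unit sphere $\mathbb S^k\subset\mathbb R^{k+1}$ or a coordinate projection of it, so it suffices to treat $\mathbb S^k$. A cap of angular radius $\arcsin r$ has area
$$r^k\int_{x\in\mathbb R^k,\ \|x\|\le1}(1-r^2\|x\|^2)^{-1/2}\,dx.$$
The integral lies between $\kappa_k$ and the area of a hemisphere. The whole sphere has area $(k+1)\kappa_{k+1}\le(2k+2)\kappa_k$. The normalized area $\mu(r)$ of the cap therefore satisfies

$$r^k/(2k+2)\le\mu(r)\le r^k/2.\tag{7}$$

For (i), take $s=\sqrt{1-r^2}\,\xi$ with $\xi$ uniform on $\mathbb S^k$. The ball $B(s,r)$ contains the cap around $\xi$.

For (ii), put $h=r/(k+1)$ and $A=2e(k+1)r^{-k}$. Let $T\subset\mathbb S^k$ be a maximal set with pairwise distances greater than $h$. The caps of angular radius $\arcsin(h/2)$ around its points are disjoint, so $|T|\le A(2k+2)^k/e$ by (7).

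By (i), a random ball of radius $r-h$ contains a given point with probability at least $1/A$. Hence some choice of $\lceil Ak\ln(2k+2)\rceil$ such balls misses at most $A/e$ points of $T$. Add a ball around each missed point, and enlarge all radii to $r$. These balls cover $\mathbb S^k$, and there are at most $A(k+1)\ln(2k+2)=\tau_kr^{-k}$ of them. □

## 4 Convergence and heuristic application

Put $r_j=2^{-j/k}$. For each $j\ge1$, fix a covering $\mathcal S_j$ of $Z$ by at most $\tau_k2^j$ balls of radius $r_j$. These coverings do not depend on $f$ or $D$.

Whenever a linear program is solved below, its optimal vertex replaces the incumbent if it is better, and $\tilde z$ is updated. The vertex may first be improved by any local search over vertices, such as that of [14].

```
algorithm proximal_bb
begin
    solve R(0) to obtain the first incumbent;              /* stage 0 */
    w := z̃ − 1;  𝓛 := {B};  j := 0;
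    while z̃ − w > ε do begin
        j := j + 1;                                        /* stage j */
        𝓝 := {σ ∈ 𝓢_j | σ meets some ball in 𝓛};
        for each σ = B(s, r_j) in 𝓝 do w(σ) := bound(s, r_j);
        𝓛 := {σ ∈ 𝓝 | w(σ) < z̃};
        w := min({z̃} ∪ {w(σ) | σ ∈ 𝓛})
    end;
    output the incumbent and w
end;

function bound(s, r)
begin
    if q ≥ 1 then begin
        solve R(s), with optimal value ω;  return ω − r²
    end;
    γ := z̃;
    loop
        solve R(s, γ), with solution x̄ and optimal value ω;
        if f(x̄) ≥ γ then return γ − max{0, r² − ω};
        γ := z̃ − r²/k
    end
end;
```

The level sets used here contain the incumbent, so they are nonempty.

### 4.1 Convergence proof

**Lemma 4.1.** *At the end of stage $j$ we have $w\le z^*$ and $\tilde z-w\le(1+1/k)r_j^2$. Stages $0,\dots,j$ solve at most $6\tau_k2^j$ linear programs in total.*

*Proof.* Fix an optimal solution $(x^*,y^*)$, and let $s^*\in Z$ be its label for branching. By Lemma 3.1, a solution $(\bar x,\bar y)$ of $\mathrm R(s)$ and its value $\omega$ satisfy

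$$F(\bar x,\bar y)\le\omega\le z^*+\|s-s(x^*)\|^2.\tag{8}$$

With $s=0$, this settles stage 0. By (8) and Lemma 3.2, each value returned in stage $j\ge1$ satisfies
$$w(\sigma)\ge\tilde z-(1+1/k)r_j^2,\qquad\text{and}\qquad w(\sigma)\le z^*\ \text{ if }s^*\in\sigma.$$
The first inequality persists as $\tilde z$ decreases, and it gives the bound on $\tilde z-w$.

We claim that, as long as $\tilde z>z^*$, some ball in $\mathcal L$ contains $s^*$. This holds initially. If it holds after stage $j-1$, then a ball $\sigma\in\mathcal S_j$ containing $s^*$ belongs to $\mathcal N$. It is retained because $w(\sigma)\le z^*<\tilde z$. Thus $w\le z^*$ if $\tilde z>z^*$, and otherwise $w\le\tilde z=z^*$.

It remains to count linear programs. Within a call of `bound`, every linear program other than the first and the last lowers $\tilde z$ by more than $r_j^2/k$. The total decrease in stage $j$ is at most the previous gap, which is at most $(1+1/k)r_{j-1}^2\le4(1+1/k)r_j^2$. Hence every call returns, and stage $j$ solves at most $2\tau_k2^j+4(k+1)\le3\tau_k2^j$ linear programs. Summing over the stages proves the last assertion. □

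Define
$$\Gamma_k=110(k+1)^2\ln(2k+2).$$
Then $\Gamma_k\ge12\sqrt e\,\tau_k$ and $\Gamma_k^{2/k}=1+O(k^{-1}\log2k)$.

**Theorem 4.2.** *Let $f$ be concave and satisfy (2), and let $\epsilon=0$. Once* proximal_bb *has processed $K\ge1$ linear programs,*

$$0\le\tilde z-z^*\le\tilde z-w\le LR\,(\Gamma_k/K)^{2/k}.\tag{9}$$

*If the algorithm stops, its output solves (1). Otherwise every accumulation point of the incumbents solves (1).*

*Proof.* Let $j$ be the last completed stage. All $K$ programs belong to stages $0,\dots,j+1$, so $K\le12\tau_k2^j$. By Lemma 4.1 and $(1+1/k)^{k/2}\le\sqrt e$,
$$\tilde z-w\le(1+1/k)(12\tau_k/K)^{2/k}\le(\Gamma_k/K)^{2/k}.$$
At termination, $\tilde z\le w\le z^*$. In an infinite run, (9) gives $\tilde z\to z^*$, and the last assertion follows because $D$ is closed and $F$ is continuous. □

**Corollary 4.3.** *For $0<\epsilon\le LR$, the algorithm stops with an $\epsilon$-optimal solution after at most $\Gamma_k(LR/\epsilon)^{k/2}$ linear programs. If every nonoptimal vertex has value at least $z^*+\delta$, where $\delta>0$, then the incumbent is exactly optimal once $K>\Gamma_k(LR/\delta)^{k/2}$.*

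*Proof.* The least $j$ with $(1+1/k)r_j^2\le\epsilon$ satisfies $2^j\le2\sqrt e\,\epsilon^{-k/2}$, so Lemma 4.1 gives the first claim. The second follows from (9), because the incumbent is a vertex. □

### 4.2 Application as a heuristic tool

The multistart method of [14] also has a counterpart with a guarantee. Draw $K$ independent points $s$ from Lemma 3.3(i), with $Z=B$ and $r=\sqrt\epsilon$. Solve $\mathrm R(s)$ for each and keep the best solution. Neither a list nor a covering is stored. By (8), we obtain the following.

**Corollary 4.4.** *Let $0<\epsilon\le LR$ and $0<\alpha<1$. If $K\ge2(p+1)\ln(1/\alpha)(LR/\epsilon)^{p/2}$, this method returns an $\epsilon$-optimal solution with probability at least $1-\alpha$.*

For this method, values and supergradients of $f$ suffice, and (4) need not be solved exactly. Let $\chi(x)=\frac12\|x-2s\|^2$ and $\eta=(r/p)^2$. The center of gravity method [6, Theorem 2.1] finds an $\eta$-maximizer $u'$ of $f-\chi$ on $X$ among $O(p\log(2/\eta))$ evaluated points. Let $\hat f\ge f$ be the minimum of the supporting affine functions collected, and define $\hat u,\hat c,\hat\ell$ by (4) for $\hat f$.

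The same run is valid for $\hat f$, so $u'$ is also an $\eta$-maximizer of $\hat f-\chi$. Expanding the quadratic $\hat\ell-\chi$ around its maximizer $\hat u$ gives
$$\hat\ell(u')-f(u')+\tfrac12\|u'-\hat u\|^2\le\eta.$$
Hence, whenever $\|s-s(x)\|\le r$,
$$0\le\hat\ell(x)-f(x)\le\eta+(\hat c-c(x))\cdot(x-u')\le\eta+\bigl(r+\sqrt{\eta/2}\bigr)^2\le(1+3/p)r^2.$$
Choosing $r^2=\epsilon/(1+3/p)$ multiplies the required number of linear programs by at most $e^{3/2}$.

## 5 Optimality of the rate

We now compare the algorithm with all others that know $X$, $d$, $L$ and $R$, and learn about $D$ and $f$ through queries.

- A *$D$-query* returns a minimizer over $D$ of a chosen linear function.
- An *$f$-query* returns a point $u\in X$, the value $f(u)$ and a supergradient at $u$. The algorithm may prescribe $u$. It may instead ask for a maximizer of $f-\chi$ on $X$, for a continuous convex $\chi$ of its choice. It may also ask for the projection of a point onto $\{x\in X\mid f(x)\ge\gamma\}$, and is told if this set is empty.

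An algorithm must work whichever valid answers it receives. In this model proximal_bb, without local search, uses at most three queries per linear program. The bound (9) does not require the minimizers to be vertices. When $q\ge1$ we assume $d\ne0$, and it then suffices to construct hard instances with $q=1$ and $d=1$.

### 5.1 Lower bound

We use the familiar method of hiding a perturbation from the algorithm [19]. Let $(f_0,D_0)$ be an instance. For each $a$ in an index set $A$, let $(f_a,D_a)$ be an instance such that

$$f_a\le f_0,\qquad D_a=\operatorname{conv}(D_0\cup\{v_a\}),\qquad F_a(v_a)+\epsilon<\min_{D_0}F_0.\tag{10}$$

A *test set* is a subset of $A$ of one of the forms
$$\{a\mid f_a(u)<f_0(u)\}\quad(u\in X),\qquad\qquad\{a\mid\lambda(v_a)<\min_{D_0}\lambda\}\quad(\lambda\text{ linear}).$$

**Lemma 5.1.** *The oracles can be chosen so that the following holds. For any deterministic algorithm making at most $K$ queries, the indices $a$ on which it outputs an $\epsilon$-optimal solution are covered by at most $K+1$ test sets.*

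*Proof.* Fix an oracle for $(f_0,D_0)$, and let the oracle for $a$ give the same answer whenever that answer is valid. Run the algorithm on $(f_0,D_0)$.

The answer to a $D$-query remains valid for every $a$ outside the test set of its objective. The answer to an $f$-query with point $u$ remains valid whenever $f_a(u)=f_0(u)$. Indeed, since $f_a\le f_0$, the supergradient, maximizer and nearest point properties are all preserved. An empty level set also stays empty. Outside at most $K$ test sets, therefore, the algorithm produces the same output $v=(x,y)$.

If $v\notin D_0$, choose $\lambda$ with $\lambda(v)<\min_{D_0}\lambda$. Outside its test set, $v\notin D_a$. If $v\in D_0$, then outside the test set of $x$ we have $F_a(v)=F_0(v)>F_a(v_a)+\epsilon$. □

To keep the hard instances within the class of [14], we use a smoothed maximum. For a convex $C^1$ function $\psi$, an affine function $m$ and $\eta>0$, put
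$$[\psi,m]_\eta=\max_{0\le t\le1}\{(1-t)\psi+tm-\eta t^2\}.$$
This function is convex. Since the maximizer is unique, it is $C^1$, and its gradient is a convex combination of $\nabla\psi$ and $\nabla m$. It is at least $\max\{\psi,m-\eta\}$, and it equals $\psi$ wherever $m\le\psi$.

**Lemma 5.2.** *Let $\psi$ be convex and $C^1$ on an open convex set including $X$, and put*
$$\beta(x,a)=\psi(x)-\psi(a)-\nabla\psi(a)\cdot(x-a).$$
*Let $A\subset\operatorname{int}X$ be a convex body and let $h>\epsilon/2$. There is a family (10) with $q=1$, $f_a\in C^1$ and $-\nabla f_a(X)\subset\operatorname{conv}\nabla\psi(X)$, such that every test set is included in $\{a\mid\beta(u,a)<h\}$ or in $\{a\mid\beta(a,u)<h\}$ for some $u\in X$.*

*Proof.* Choose $\eta>0$ with $2h-2\eta>\epsilon$. Let $f_0=-\psi$ and
$$E=\{(x,y)\mid x\in A,\ \psi(x)\le y\le\max_A\psi\}.$$
Take a polytope $D_0\supset E$ so close to $E$ that it projects into $X$ and $F_0\ge-\eta$ on it. Define
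$$m_a(x)=\psi(a)+\nabla\psi(a)\cdot(x-a)+h,\qquad f_a=-[\psi,m_a]_\eta,\qquad v_a=(a,\psi(a)-h).$$
Then $F_a(v_a)\le-2h+\eta$, so (10) holds. Half of the improvement is hidden in $f_a$ and half in $D_a$.

If $f_a(u)<f_0(u)$, then $m_a(u)>\psi(u)$, that is, $\beta(u,a)<h$.

Now let $\lambda(x,y)=g\cdot x+ty$. If $t\le0$, its test set is empty, because $(a,\psi(a))\in E$. Otherwise scale so that $t=1$, and let $u$ minimize $g\cdot x+\psi(x)$ on $A$. Then $(g+\nabla\psi(u))\cdot(a-u)\ge0$ for $a\in A$, and hence
$$\lambda(v_a)-\min_{D_0}\lambda\ \ge\ \lambda(v_a)-\lambda(u,\psi(u))\ \ge\ \beta(a,u)-h.\qquad\square$$

**Theorem 5.3.** *Let $X=RB$ and $0<\epsilon<LR$. Suppose that a possibly randomized algorithm makes at most $K$ queries, and returns an $\epsilon$-optimal solution with probability at least $P$ on every instance that satisfies (2) and has $f\in C^1$. Then*
$$K+1\ge P\,(LR/\epsilon)^{k/2}.$$

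*Proof.* Suppose every test set has measure at most $\nu$ under some probability measure on $A$. Applying Lemma 5.1 to each outcome of the algorithm's random choices and averaging gives $P\le(K+1)\nu$.

For $q\ge1$, use Lemma 5.2 with $\psi(x)=\|x\|^2/2$ and $A=\rho B$, where $\rho<1$. Each test set lies in a ball of radius $\sqrt{2h}$. The uniform measure gives $\nu=(\sqrt{2h}/\rho)^p$. Let $\rho\to1$ and $h\to\epsilon/2$.

For $q=0$, choose $\theta\in(0,\pi/2)$ and $\eta>0$ with $\sin^2\theta-3\eta>\epsilon$, and put $E=(\cos\theta)B$. Mollifying $\operatorname{dist}(\cdot,E)$ with a symmetric kernel gives a convex $C^1$ function $\psi$ with
$$\|\nabla\psi\|\le1,\qquad 0\le\psi-\operatorname{dist}(\cdot,E)\le\eta.$$
Take a polytope $D_0$ with $E\subset D_0\subset B$ on which $\psi\le2\eta$. Let $f_0=-\psi$ and $A=\partial B$, and define
$$m_a(x)=a\cdot x-\cos^2\theta,\qquad f_a=-[\psi,m_a]_\eta,\qquad v_a=a.$$
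Since $f_a(a)\le-\sin^2\theta+\eta$, condition (10) holds.

If $a\cdot u\le\|u\|\cos\theta$, then $m_a(u)\le(\|u\|-\cos\theta)\cos\theta\le\psi(u)$, so $f_a(u)=f_0(u)$. If $g\cdot a<\min_{x\in D_0}g\cdot x$, then $-g\cdot a>\|g\|\cos\theta$. Thus every test set lies in a cap of angular radius $\theta$. By (7) we may take $\nu=\sin^k\theta$. Let $\sin^2\theta\to\epsilon$. □

In particular, every deterministic algorithm has worst-case error at least $LR(K+1)^{-2/k}$ after $K$ queries. Together with (9), this shows that the best possible worst-case error is
$$\bigl(1+O(k^{-1}\log2k)\bigr)\,LR\,K^{-2/k},\qquad\text{uniformly in }K\ge3.$$

### 5.2 Simplices and other enclosing sets

A ball may be a poor description of $X$, for instance when $X$ is the initial simplex of [14]. In this subsection we replace (2) by the condition that $-c(x)\in G$ for all $x\in X$, where $X$ and $G$ are arbitrary known convex bodies in $\mathbb R^p$. We use two known facts.

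**(a)** (Brenier [4], Caffarelli [7].) For convex bodies $X'$ and $G$, there is a convex $C^2$ function $\psi$ on $\operatorname{int}X'$ whose gradient takes values in $G$ and which satisfies $\det\nabla^2\psi=\operatorname{vol}G/\operatorname{vol}X'$.

**(b)** (See [22].) Let $\vartheta_p$ be the least density of a covering of $\mathbb R^p$ by equal balls. For a cube $Q$ and a positive definite matrix $H$, the least number of translates of $\{x\mid x\cdot Hx\le t\}$ covering $Q$ is asymptotic to $\vartheta_p\operatorname{vol}Q\,\sqrt{\det H}/(\kappa_pt^{p/2})$ as $t\to0$.

Adding a Brenier map to another monotone map is an idea from [1]. The localization to cubes follows Gruber's treatment of smooth bodies [9].

**Theorem 5.4.** *Let $q\ge1$. Let $N(\epsilon)$ be the least number of queries with which a deterministic algorithm finds an $\epsilon$-optimal solution of every instance in this class. With $V=\vartheta_p\sqrt{\operatorname{vol}X\operatorname{vol}G}/\kappa_p$,*
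$$V\le\liminf_{\epsilon\to0}\epsilon^{p/2}N(\epsilon)\le\limsup_{\epsilon\to0}\epsilon^{p/2}N(\epsilon)\le2V.$$

*Proof.* Fix $\eta\in(0,1)$ and a convex body $X'$ with $X\subset\operatorname{int}X'$. Take $\psi$ from (a) and write $H=\nabla^2\psi$. On $X$, the matrix $H$ is uniformly continuous and $H\succeq\mu I$ for some $\mu>0$.

*Upper bound.* Redefine $u_s$ as the maximizer of $f(x)-\psi(x)+2s\cdot x$ on $X$. Put $c_s=\nabla\psi(u_s)-2s$, and define $\ell_s$ and $\mathrm R(s)$ as before. The label of $x$ is now $s(x)=(\nabla\psi(x)-c(x))/2\in G$. By (5), inequality (6) still holds.

Write $\xi=x-u_s$ and $\zeta=s(x)-s$, and let $\bar H$ be the mean of $H$ on the segment $[u_s,x]$. Then $c_s-c(x)=2\zeta-\bar H\xi$, so

$$0\le\ell_s(x)-f(x)\le2\zeta\cdot\xi-\xi\cdot\bar H\xi\le\zeta\cdot\bar H^{-1}\zeta,\qquad\|\xi\|\le2\|\zeta\|/\mu.\tag{11}$$

Choose $b>0$ so that $H(x)\succeq H(x')/(1+\eta)$ whenever $x,x'\in X$ are within distance $b+4b/\mu$. Fix a finite $b$-net of $X$. Cover $G$ by finitely many cubes of diameter at most $b$ and total volume at most $(1+\eta)\operatorname{vol}G$.

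For each cube $Q$, query the point $u_s$ for its center $s$, and let $H_Q$ be the Hessian at a nearest net point. Cover $Q$ by as few ellipsoids
$$\{z\mid(z-s)\cdot H_Q^{-1}(z-s)\le\epsilon/(1+\eta)\}$$
as possible, and solve $\mathrm R(s)$ at each of their centers. Output the solution of the linear program with the least value.

For small $\epsilon$, all these ellipsoids have radius at most $b$. Suppose $s(x^*)$ lies in $Q$ and in one of its ellipsoids, with center $s$. By (11), both $u_s$ and the point queried for $Q$ are within $2b/\mu$ of $x^*$. Hence $\bar H^{-1}\preceq(1+\eta)H_Q^{-1}$, and $\ell_s(x^*)-f(x^*)\le\epsilon$. The output is therefore $\epsilon$-optimal.

Each ellipsoid costs two queries, and the number of cubes does not depend on $\epsilon$. Since $H_Q$ ranges over a fixed finite set, (b) applies uniformly in $f$ and gives
$$\limsup_{\epsilon\to0}\epsilon^{p/2}N(\epsilon)\le2(1+\eta)^{1+p/2}\,\vartheta_p\sqrt{\operatorname{vol}X'\operatorname{vol}G}/\kappa_p.$$

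*Lower bound.* Apply Lemma 5.2 with this $\psi$, a convex body $A\subset\operatorname{int}X$ and $h=(1+\eta)\epsilon/2$. By Lemma 5.1, $A$ is covered by $N(\epsilon)+1$ test sets. Each lies within $\sqrt{2h/\mu}$ of its point $u$.

Choose finitely many disjoint closed cubes in $A$ of total volume at least $(1-\eta)\operatorname{vol}A$. Take them so small that $H\succeq H_Q/(1+\eta)$ on a neighborhood of each cube $Q$, where $H_Q$ is now the Hessian at its center. For small $\epsilon$, a test set meets at most one cube. If it meets $Q$, Taylor's formula places it in a translate of $\{x\mid x\cdot H_Qx\le(1+\eta)^2\epsilon\}$. By (b),
$$\liminf_{\epsilon\to0}\epsilon^{p/2}N(\epsilon)\ge\frac{(1-\eta)\,\vartheta_p\operatorname{vol}A}{(1+\eta)^p\,\kappa_p}\sqrt{\frac{\operatorname{vol}G}{\operatorname{vol}X'}}.$$
In both bounds, let $\eta\to0$ and let $A$ and $X'$ tend to $X$. □

### 5.3 Completely known objective functions

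Theorem 5.3 hides part of the perturbation in $f$. Suppose now that $f$ is known completely and only $D$-queries are counted. For $X=RB$, let $N^*(\epsilon)$ be the number of them that a deterministic algorithm needs in the worst case under (2). Let $M(\rho)$ be the largest number of points in $B$ with pairwise distances greater than $\rho$.

**Theorem 5.5.** *Let $q\ge1$, $\epsilon>0$ and $M=M(\sqrt{2\epsilon/(LR)})$. Then*
$$\frac{M}{p+1}-1\le N^*(\epsilon)\le11(p+1)^2\ln(8p+1)\,M.$$

*Proof. Lower bound.* We may assume $M\ge2$. Take $a_1,\dots,a_M\in B$ with least squared distance $2h>2\epsilon$. Put $m_i(x)=a_i\cdot x-\|a_i\|^2/2$, and use the same function $f=-\max_im_i$ in all instances of (10). Let
$$D_0=\{(x,y)\mid x\in\operatorname{conv}\{a_1,\dots,a_M\},\ m_i(x)\le y\le1\text{ for all }i\},\qquad v_i=(a_i,m_i(a_i)-h).$$
We have $m_i(a_i)-m_j(a_i)=\|a_i-a_j\|^2/2\ge h$ for $j\ne i$. Hence $F(v_i)=-h<-\epsilon$, whereas $F\ge0$ on $D_0$. Moreover, the only constraint of $D_0$ that $v_i$ violates is $m_i(x)\le y$.

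By linear programming duality, the minimum of a linear function on $D_0\subset\mathbb R^{p+1}$ is unchanged if we keep only a suitable set of at most $p+1$ inequalities. Each test set therefore has at most $p+1$ elements. Knowing $f$ does not distinguish the instances, so Lemma 5.1 gives the bound.

*Upper bound.* Put
$$\rho=\frac{p\sqrt{2\epsilon}}{p+1},\qquad h=\frac{\rho}{4p},\qquad\alpha=M(\rho),$$
so that $\rho+4h=\sqrt{2\epsilon}$. By Lemma 3.3(i), some ball of radius $p/(p+1)$ contains at least $\alpha/(2e(p+1))$ points of a set attaining $M(\rho)$. Rescaling this ball gives $\alpha\le2e(p+1)M$.

Let $T\subset B$ be a maximal set with pairwise distances greater than $h$. Since $\alpha$ balls of radius $\rho$ cover $B$, comparing volumes gives $|T|\le\alpha(8p+1)^p$.

With the notation of (4), define $b(t,s)=\ell_s(u_t)-f(u_t)\ge0$ for $s,t\in T$. The vectors $c_s-c_t$ and $u_t-u_s$ sum to $2(t-s)$, so (3) gives

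$$b(t,s)+b(s,t)=(c_s-c_t)\cdot(u_t-u_s)\le\|s-t\|^2,\qquad\|c_s-c_t\|\le2\|s-t\|.\tag{12}$$

Say that $s$ *serves* $t$ if $\|s-t\|\le\rho$ and $b(t,s)\le\rho^2/2$. Every point serves itself. By (12), of any two points within distance $\rho$, at least one serves the other.

We next find a small set that serves all of $T$. The counting is the known relation between domination and independence in digraphs (cf. [10]). Given a subset of $n$ points of $T$, join the pairs within distance $\rho$. This graph has independence number at most $\alpha$, so by Turán's theorem it has at least $n(n/\alpha-1)/2$ edges. Including the $n$ points that serve themselves, there are at least $n^2/(2\alpha)$ serving pairs. Some point thus serves a fraction at least $1/(2\alpha)$ of the subset.

Apply this repeatedly to the unserved points. After $\lceil2\alpha p\ln(8p+1)\rceil$ choices at most $\alpha$ remain, and we choose those as well. The resulting set $S$ serves all of $T$, and
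$$|S|\le2\alpha(p+1)\ln(8p+1)\le11(p+1)^2\ln(8p+1)\,M.$$

Given $x\in X$, take $t\in T$ within $h$ of $s(x)$, and take $s\in S$ serving $t$. By Lemma 3.1 and (12),
$$\begin{aligned}\ell_s(x)-f(x)&=[\ell_t(x)-f(x)]+b(t,s)+(c_s-c_t)\cdot(x-u_t)\\&\le h^2+\rho^2/2+4\rho h\le(\rho+4h)^2/2=\epsilon.\end{aligned}$$
Taking $x=x^*$ shows that the best solution of the programs $\mathrm R(s)$, $s\in S$, is $\epsilon$-optimal. □

Let $\delta_p$ be the sphere packing density of $\mathbb R^p$. As $\epsilon\to0$, we have $M\sim2^{p/2}\delta_p(LR/\epsilon)^{p/2}$. The classical bounds [12, 22] are $2^{-p}\le\delta_p\le2^{-(0.599+o(1))p}$. For small $\epsilon$, complete knowledge of $f$ therefore saves a factor between $2^{(0.099-o(1))p}$ and $2^{(0.5+o(1))p}$ relative to $(LR/\epsilon)^{p/2}$. Finding the exact exponent of this saving is equivalent to finding the exponential rate of $\delta_p$.

## 6 Conclusion

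We have strengthened the convergence theorem of Kuno and Shiguro by changing the space in which branching takes place. The modified algorithm still solves linear programs over the original feasible set only, and it needs no differentiability. Whenever it is interrupted, its certified gap is at most $1+O(k^{-1}\log2k)$ times the least error that any deterministic oracle algorithm can guarantee with the same number of queries.

Two issues remain. First, our bounds count linear programs and convex subproblems, not arithmetic operations or memory. The coverings $\mathcal S_j$ are exponentially large, and only the randomized method of Section 4.2 avoids storing them. We have not tested the algorithms numerically. Second, the lower bounds use polytopes with many vertices that are accessible only through queries. They do not exclude faster algorithms that exploit a short explicit description of $D$.
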